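# Vehicle Sequencing at Signal-Free Intersections: A Short Proof of the Capacity Criteria, with Corrected Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Tang, Yang and Jin stated capacity criteria and delay bounds for a two-class intersection with Poisson arrivals and bounded crossing times, under the first-in-first-out (FIFO), min-switchover (MS) and longer-queue-first (LQF) policies. We give a short proof of their three criteria, after a necessary correction of one subscript in the LQF criterion. The proof uses a count of switchovers, one regeneration lemma and two drift identities. It covers critical load, and it shows that the LQF criterion guarantees stability under every non-idling, non-preemptive Markov policy. The original theorem cannot be proved verbatim: we give a counterexample to each of its four printed delay bounds. We prove a closed-form replacement for each, and recover the printed FIFO and MS upper bounds under explicit conditions.

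**Keywords:** Signal-free intersections, switchover times, piecewise-deterministic Markov processes, Lyapunov drift.

## 1 Introduction

At a signal-free intersection, a controller chooses the order in which individual vehicles cross. A change of direction requires a longer headway, so the order affects the total time needed to serve the traffic. Two questions arise for any sequencing policy:

1. For which demands does the backlog remain bounded on average? (Capacity)
2. How large is that average? (Delay)

Cheng, Tang, Yang and Jin [1, Theorem 1] addressed both for FIFO, MS and LQF, using a piecewise-deterministic Markov process (PDMP). Earlier, Dai and Jin [2] obtained a sufficient condition for FIFO in a related model, and Miculescu and Karaman [3] and Timmerman and Boon [4] treated such intersections as polling systems. Two-class queues with changeover times are much older. Gaver [5], Mevert [6], Sykes [7] and Eisenberg [8] studied them under first-come-first-served or alternating-priority service, the counterparts of FIFO and MS. We claim no novelty for those two capacity thresholds.

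The proof in [1] is the only one we know that treats all three policies. It uses exponential test functions and a transience criterion for necessity, and omits critical load. It needs an auxiliary process with a vanishing parameter for MS, a four-region drift analysis with fictitious increments for LQF, and Harris recurrence theory for time averages. This suggests the following question:

*How much of this machinery do the performance guarantees need?*

None of these devices is needed. Switchovers alternate in direction, so their cost can be charged to the vehicles of one class. This places the workload between those of two M/G/1 queues, up to constants, and settles LQF without examining its decisions. Necessity holds because a stable intersection is empty for a positive fraction of the time. FIFO and MS then require one drift identity each.

Several ingredients are borrowed. The Lyapunov function for FIFO is that of [1], up to a linear term. The one for MS was suggested by the work decomposition of Boxma and Groenendijk [9]. Our lemma combines standard ideas: regeneration [10], drift comparison [11] and rate conservation [12].

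The contributions are:

1. A short proof of the capacity criteria of [1], including critical load, with one misprint corrected.
2. A stability condition that is weaker than the corrected LQF criterion and applies to every non-idling, non-preemptive Markov policy.
3. Counterexamples to the four delay bounds printed in [1], and proofs of replacements. Our delay formulas therefore differ from the printed ones.

Section 2 describes the model. Section 3 states and proves the theorem. Section 4 compares it with the printed statement, and Section 5 concludes.

## 2 Modeling and Formulation

### 2.1 Piecewise-deterministic Markov model

We use the model of [1, Section 2.1]. Vehicles of class $k\in\{1,2\}$ arrive as independent Poisson processes of rates $\lambda_k\ge0$. Put $\Lambda=\lambda_1+\lambda_2>0$ and $p_k=\lambda_k/\Lambda$, and write $-k$ for the other class. Crossing times are independent of the arrivals and are i.i.d. copies of $R\in[0,R_{\max}]$, with mean $\bar R$ and variance $\sigma_R^2$.

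Vehicles are served one at a time. A class-$k$ vehicle that follows a class-$y$ vehicle has service time $\theta_{yk}+R$, where $\theta_{y,-y}>\theta_{yy}\ge0$. If $y\ne k$, we speak of a *switchover into class $k$*. Define

$$\delta_k=\theta_{-k,k}-\theta_{kk},\qquad \delta=\delta_1+\delta_2>0,\qquad \gamma=\max\{0,-\delta_1,-\delta_2\}.$$

The headway assumption allows one $\delta_k$ to be negative. In the usual case where neither is, $\gamma=0$.

The state records the sequence of vehicles present, their classes and crossing times, and the residual service time of the first. It also records the class $Z$ of the vehicle in service, or of the last vehicle served if the system is empty. Let $X_k$ be the total residual service time of class $k$. The *workload* $W=X_1+X_2$ decreases at unit rate between arrivals until it reaches zero.

### 2.2 Sequencing policies

A policy is *admissible* if it never idles while vehicles are present, never interrupts a service, and at each arrival orders the waiting vehicles by a fixed measurable function of the state and the new vehicle. As in [1], the sequence is the order that will be followed if no more vehicles arrive, so it incorporates decisions to be made at departures. The three policies of interest are admissible.

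1. **FIFO** appends each arrival to the sequence. Let $Y$ be the class of the last vehicle in the sequence, with $Y=Z$ if the system is empty. A class-$k$ arrival adds $\theta_{Yk}+R$ to $X_k$.
2. **MS** keeps all vehicles of class $Z$ ahead of the others. A class-$k$ arrival adds $\theta_{kk}+R$ to $X_k$ if class $k$ is present, and $\theta_{Zk}+R$ otherwise.
3. **LQF** builds the sequence by comparing $X_1$ with $\beta X_2$, where $\beta>0$. We use only its admissibility, so insertion and tie-breaking rules do not matter.

The shorthand recursions for MS and LQF displayed in [1] do not always agree with the headway rule above. Section 4.3 treats them separately.

### 2.3 Performance metrics

A policy is *stabilizing* if there is a constant $\overline W<\infty$ such that, from every initial state,

$$\limsup_{t\to\infty}\frac1t\int_0^t \mathrm E[W(s)]\,ds\le\overline W. \tag{1}$$

For a function $f$ of the state, let $\langle f\rangle$ denote the almost sure limit of its time average. Following [1], the *delay* is

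$$\overline X=\langle W\rangle. \tag{2}$$

The *drift* $\mathscr AV$ of a function $V$ is its derivative along the motion between arrivals, plus $\sum_k\lambda_k\mathrm E[\text{jump of }V\text{ at a class-}k\text{ arrival}]$.

## 3 Analytical performance guarantees

Put $s_{yk}=\theta_{yk}+\bar R$ and define the loads

$$\rho_0=\sum_k\lambda_ks_{kk},\qquad \rho_F=\sum_{y,k}p_y\lambda_ks_{yk}=\rho_0+\frac{\lambda_1\lambda_2}{\Lambda}\delta,\qquad \rho_j=\rho_0+\lambda_j\delta\quad(j=1,2). \tag{3}$$

For $y=1,2$ and $j=0,1,2$, let

$$H_y=\frac12\sum_k\lambda_k\big(s_{yk}^2+\sigma_R^2\big),\qquad M_j=\frac12\sum_k\lambda_k\big((s_{kk}+\delta\,\mathbb I\{k=j\})^2+\sigma_R^2\big),$$

$$\mu_y=\sum_kp_ks_{yk},\qquad h_y=\mu_y-\min\{\mu_1,\mu_2\}.$$

Finally, with $c=\theta_{12}+\theta_{21}+\bar R+R_{\max}$, let

$$B=[b_{ij}]=\begin{bmatrix}c\lambda_1&\lambda_1s_{11}+\lambda_2\delta_1-1\\ \lambda_1\delta_2+\lambda_2s_{22}-1&c\lambda_2\end{bmatrix}. \tag{4}$$

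This is the matrix of [1], except that $b_{22}$ is printed there as $c\lambda_1$.

**Theorem 1.** *Consider the model of Section 2. If an admissible policy is stabilizing, then $\rho_0<1$, the limit $\overline X$ exists and is a constant independent of the initial state, and*

$$\overline X\ge W_0^*:=\frac{M_0}{1-\rho_0}-\gamma .$$

*(i) FIFO is stabilizing if and only if $\rho_F<1$. In that case*

$$\overline X\le W_1^*:=\frac{\sum_yp_y\big(H_y+\sum_k\lambda_kh_ks_{yk}\big)}{1-\rho_F}.$$

*(ii) MS is stabilizing if and only if $\rho_0<1$. In that case*

$$\overline X\le W_2^*:=\frac{\max_yH_y}{1-\rho_0}+\max\{0,e_1,e_2\},\qquad e_k:=\delta_k-\frac{\lambda_k\delta_k^2}{2(1-\rho_0)}.$$

*(iii) If $\rho_j<1$ for some $j\in\{1,2\}$, then every admissible policy, including LQF, is stabilizing, and*

$$\overline X\le W_3^*:=\frac{M_j}{1-\rho_j}+\rho_j|\delta_{-j}|.$$

*Such a $j$ exists whenever $\beta>0$ and*

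$$\det B<0,\qquad \frac{b_{11}}{-b_{21}}<\beta<\frac{-b_{12}}{b_{22}}. \tag{5}$$

If $b_{22}=0$, the last inequality is read as $b_{12}<0$. The conditions $\rho_F<1$, $\rho_0<1$ and (5) are the three capacity criteria of [1].

### 3.1 Numerical example

Take the headways and mean crossing time used in [1], in seconds:

$$\theta_{11}=\theta_{22}=0.5,\qquad\theta_{12}=\theta_{21}=1,\qquad\bar R=0.5. \tag{6}$$

With balanced demand, the capacity is $1$ veh/sec under MS and $0.8$ veh/sec under FIFO. Part (iii) guarantees stability under LQF for $\Lambda<2/3$. Since $c\ge3$, criterion (5) covers at most $\Lambda<4/9$.

### 3.2 Proof of Theorem 1

#### 3.2.1 Steps common to all policies

**Counting switchovers.** Consider a block of consecutive vehicles with $n_k$ switchovers into class $k$, counting a possible switchover at its first vehicle. Its total service time is the sum of $\theta_{kk}+R$ over its vehicles, plus

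$$n_1\delta_1+n_2\delta_2=n_j\delta+(n_{-j}-n_j)\delta_{-j},\qquad j=1,2.$$

Switchovers alternate, so $|n_1-n_2|\le1$. Hence

$$-\gamma\le n_1\delta_1+n_2\delta_2\le\delta\cdot\#\{\text{class-}j\text{ vehicles in the block}\}+|\delta_{-j}|. \tag{7}$$

**Time averages.** We use the renewal–reward theorem [10] in the following form. Suppose that a path splits, after an almost surely finite time, into i.i.d. cycles of length $T$. Then the time average of a locally integrable $f\ge0$ converges almost surely to $\mathrm E\int_0^Tf\,ds/\mathrm ET$, provided one of these two expectations is finite.

**Lemma 1.** *Fix an admissible policy.*

*(a) Suppose it is stabilizing. Then $\langle f\rangle$ exists and is a finite constant, independent of the initial state, for $f=W$ and for every bounded measurable $f$. Moreover, $u:=\langle\mathbb I\{W>0\}\rangle<1$.*

*(b) Suppose each arrival increases $W$ by an amount in $[0,C]$. Let $V$ be absolutely continuous along paths between arrivals, with $|V-W^2/2|\le CW$ and*

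$$\mathscr AV=-(1-\rho)W+D,$$

*where $\rho<1$ and $D$ is a bounded function of the state. Then the policy is stabilizing and $\overline X=\langle D\rangle/(1-\rho)$.*

*Proof.* (a) Choose $j$ with $\lambda_j>0$, and let $o$ be the empty state with $Z=j$. Put $K=2\overline W+1$ and $\ell=K+1+\max\theta_{yk}+R_{\max}$. A state with $W\le K$ leads to $o$ at time $\ell$ if the only arrival in $(0,\ell]$ has class $j$ and falls in $(K,K+1)$. This event has probability $\epsilon=\lambda_je^{-\Lambda\ell}$. By (1) and Markov's inequality, from every initial state,

$$\liminf_{t\to\infty}\frac1t\int_0^t\Pr\{\text{the state at time }s\text{ is }o\}\,ds\ge\epsilon/2. \tag{8}$$

Thus $o$ is reached with probability at least $\epsilon/2$ from every state. By the Markov property and Lévy's zero–one law, it is reached almost surely.

Successive returns to $o$ cut the path into i.i.d. cycles. Each starts with a stay at $o$ of mean $1/\Lambda$, so the fraction of time at $o$ is $1/(\Lambda\mathrm ET)$. By (8), $\mathrm ET<\infty$ and $u<1$. Renewal–reward now gives all the stated limits. Fatou's lemma and (1) show that $\langle W\rangle$ is finite, so $\mathrm E\int_0^TW\,ds<\infty$.

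(b) Up to time $t$, the workload is at most $W(0)$ plus $C$ times a Poisson variable. Therefore Dynkin's formula

$$\mathrm EV(\tau)-V(0)=\mathrm E\int_0^\tau\mathscr AV\,ds$$

holds at bounded stopping times $\tau$. Taking $\tau=t$ and using $V\ge-C^2/2$ gives (1).

Now start at $o$ and take $\tau=\min\{T,t\}$. Since $V$ vanishes at $o$, the left side is $\mathrm E[V(t);T>t]$. The workload falls at rate at most one and $W(T)=0$. On $\{T>t\}$ we therefore have

$$|V(t)|\le W(t)^2+C^2/2\le2\int_0^TW\,ds+C^2/2 .$$

Letting $t\to\infty$, dominated convergence gives $\mathrm E\int_0^T\mathscr AV\,ds=0$. This says that $(1-\rho)\overline X=\langle D\rangle$. ∎

The lemma uses no inequality between headways, so it also applies to the M/G/1 queues below, whose headways depend only on the following vehicle. For service time $S$ with $\Lambda\mathrm ES<1$, the choice $V=W^2/2$ gives stability and the Pollaczek–Khinchine mean workload

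$$\frac{\Lambda\,\mathrm E[S^2]}{2(1-\Lambda\,\mathrm ES)}. \tag{9}$$

**Necessity.** Suppose the policy is stabilizing. At each return to $o$, the busy time so far equals the total service time of all vehicles so far. Divide by the elapsed time. Then (7) and the strong law of large numbers give

$$\rho_0\le u\le\min\{\rho_1,\rho_2\}. \tag{10}$$

Since $u<1$, we obtain $\rho_0<1$.

Under FIFO, the service times of the even-numbered arrivals are i.i.d. with mean $\rho_F/\Lambda$, as are those of the odd-numbered arrivals after the first. The same argument gives $\rho_F=u<1$. This proves necessity in (i) and (ii), including at critical load.

**Lower bound.** Let $W^0$ be the workload of an initially empty M/G/1 queue fed by the same vehicles, with requirement $\theta_{kk}+R$ for class $k$. If $W^0(t)>0$, let $\tau$ be the start of its current busy period. Then $W^0(t)=A-(t-\tau)$, where $A$ is the total requirement arriving in $[\tau,t]$.

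At the intersection, consider the vehicles that have arrived by $t$ and had not begun service before $\tau$. They form a block containing every arrival in $[\tau,t]$. By (7), this block needs time at least $A-\gamma$, of which at most $t-\tau$ has been supplied. Hence $W(t)\ge W^0(t)-\gamma$, which also holds trivially if $W^0(t)=0$. By (9), $\overline X\ge W_0^*$.

It remains to prove sufficiency and the upper bounds.

#### 3.2.2 FIFO

Take $V=\frac12W^2+h_YW$. When $Y=y$, a class-$k$ arrival with service time $S=\theta_{yk}+R$ changes $V$ by

$$(S+h_k-h_y)W+\tfrac12S^2+h_kS.$$

Since $\sum_k\lambda_k(s_{yk}+h_k-h_y)=\sum_k\lambda_k\mu_k=\rho_F$, in every state we have

$$\mathscr AV=-(1-\rho_F)W+H_Y+\sum_k\lambda_kh_ks_{Yk}-h_Y\mathbb I\{W>0\}.$$

If $\rho_F<1$, Lemma 1(b) applies. After the first arrival, $Y$ is the class of the latest arrival, so $\langle\mathbb I\{Y=y\}\rangle=p_y$. Dropping the last term, which is nonpositive, gives $\overline X\le W_1^*$.

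#### 3.2.3 MS

Let $I$ be the indicator that both classes are present, and take

$$V=\tfrac12W^2-I\,\delta_{-Z}X_Z .$$

Between arrivals, $I$ and $Z$ change only when $X_Z$ reaches zero, and afterwards $I=0$. Thus $V$ is continuous at those times. Write $z=Z$ and $k=-z$.

If $I=0$, then $X_z=W$. A class-$z$ arrival changes $V$ by $(\theta_{zz}+R)W+\frac12(\theta_{zz}+R)^2$. A class-$k$ arrival changes it by

$$(\theta_{zk}+R)W+\tfrac12(\theta_{zk}+R)^2-\delta_kW=(\theta_{kk}+R)W+\tfrac12(\theta_{zk}+R)^2 .$$

Hence $\mathscr AV=-(1-\rho_0)W+H_z$. This also holds when $W=0$.

If $I=1$, an arrival of either class $i$ adds $\theta_{ii}+R$ to $X_i$. Hence

$$\mathscr AV=-(1-\rho_0)W+M_0+\delta_k(1-\lambda_zs_{zz}).$$

Suppose $\rho_0<1$. Since $H_z=M_0+\lambda_k(s_{kk}\delta_k+\delta_k^2/2)$, the two cases combine as

$$\mathscr AV=-(1-\rho_0)W+H_Z+(1-\rho_0)\,I\,e_{-Z}.$$

Lemma 1(b) gives stability and

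$$\overline X=\frac{\langle H_Z\rangle}{1-\rho_0}+\langle I\,e_{-Z}\rangle\le W_2^*. \tag{11}$$

#### 3.2.4 LQF

Fix any admissible policy and suppose $\rho_j<1$. Let $W^j$ be the workload of an M/G/1 queue fed by the same vehicles, with requirement $\theta_{kk}+R+\delta\,\mathbb I\{k=j\}$ for class $k$. Its load is $\rho_j$. Let $W^j(0)$ be the residual time of the vehicle initially in service, if any, plus the requirements of those initially waiting.

If $W(t)>0$, let $\tau\ge0$ be the start of the intersection's current busy period. Let $A$ be the total requirement arriving in $[\tau,t]$, including $W^j(0)$ if $\tau=0$. Applying (7) to the vehicles of this busy period, other than one already in service at time zero, gives

$$W(t)\le A+|\delta_{-j}|-(t-\tau).$$

Also $W^j(t)\ge A-(t-\tau)$. Therefore, at all times,

$$W\le W^j+|\delta_{-j}|\,\mathbb I\{W>0\}.$$

Stability follows, and (9) and (10) give $\overline X\le W_3^*$.

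Finally, assume (5). Its last inequality gives $b_{12}<0$, and then $\det B<0$ gives $b_{21}<0$. By (3) and (4),

$$\rho_1-1=\lambda_1s_{21}+b_{21}\le b_{11}+b_{21},\qquad \rho_2-1=\lambda_2s_{12}+b_{12}\le b_{22}+b_{12}.$$

If both loads were at least one, we would have $b_{11}\ge-b_{21}>0$ and $b_{22}\ge-b_{12}>0$. This contradicts $\det B<0$, and the proof of Theorem 1 is complete. ∎

## 4 Comparison and Validation

This section explains the differences between Theorem 1 and [1, Theorem 1]. It is not used in the proof. The printed theorem asserts $\overline W_0\le\overline X\le\overline W_i$, with $i=1,2,3$ for FIFO, MS and LQF. In our notation, with $a_y=(\mu_y-\mu_{-y})/2$,

$$\overline W_0=\frac{\rho_0}\Lambda+\frac{\sum_kp_k(\theta_{kk}^2+\theta_{kk}\bar R)+\bar R^2+\sigma_R^2}{2/\Lambda-2\rho_0},\qquad \overline W_1=\frac{\max_y|H_y+\Lambda a_y\mu_y|}{1-\rho_F},$$

$$\overline W_2=\frac{\max_yH_y}{1-\rho_0}+\frac{\lambda_1\lambda_2}\Lambda\delta,\qquad \overline W_3=\sqrt{\frac{1+\beta^2}2}\;\frac{\max_k\{b_{kk}^2+(b_{k,-k}+1)^2\}+\sigma_R^2\Lambda}{-\max_k\{b_{kk}+\beta b_{k,-k}\}}.$$

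### 4.1 Counterexamples to the printed statement

All examples have $R\equiv0.5$ and $\gamma=0$. All but the last use the headways (6).

**The entry $b_{22}$.** Take $\lambda=(0.02,0.98)$. The printed matrix has $b_{11}=b_{22}=0.06$, $b_{12}=-0.49$ and $b_{21}=-0.01$, so it satisfies (5) with $\beta=7$. But $\rho_0=1$, so no admissible policy is stabilizing.

**The bounds $\overline W_0$ and $\overline W_3$.** Take $\lambda=(0.01,0.01)$ and $\beta=1$. All three capacity criteria hold, and

$$\overline W_0>1,\qquad\overline W_1<0.017,\qquad\overline W_2<0.022,\qquad\overline W_3<0.002.$$

The printed two-sided inequalities are thus inconsistent under any interpretation of $\overline X$. Theorem 1 gives $0.01<\overline X<0.05$ for every admissible policy, so both $\overline W_0$ and $\overline W_3$ fail.

**The bound $\overline W_2$.** With the same parameters, $H_1=H_2$ and $e_1=e_2>0$. By (11),

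$$\overline X-\frac{H_1}{1-\rho_0}=e_1\langle I\rangle.$$

This is positive, since with positive probability both classes are present for part of a cycle. Now multiply all headways and crossing times by $\kappa$, and divide the arrival rates by $\kappa$. The difference above is multiplied by $\kappa$, whereas $\lambda_1\lambda_2\delta/\Lambda$ is unchanged. Hence $\overline X>\overline W_2$ for large $\kappa$.

**The bound $\overline W_1$.** Take $\theta_{11}=\theta_{22}=0.5$, $\theta_{12}=2.5$, $\theta_{21}=10.5$ and $\lambda=(0.001,0.009)$. Then $(H_1,H_2)=(0.041,0.065)$, $(\mu_1,\mu_2)=(2.8,2)$ and $\rho_F=0.0208$. Thus $\overline W_1=0.057/0.9792<0.059$. During a service of length $S$, the area under $W$ is at least $S^2/2$. The strong law therefore gives $\overline X\ge\sum_yp_yH_y=0.0626$ under FIFO.

### 4.2 Cases where the printed upper bounds hold

For FIFO, suppose $\rho_F<1$, $\theta_{11}=\theta_{22}$ and $\theta_{12}=\theta_{21}$. Label the classes so that $p_1\le p_2$. Then $H_1\ge H_2$, $h_1=2a_1\ge0$ and $h_2=0$. The numerator of $W_1^*$ is

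$$\sum_yp_yH_y+2\lambda_1a_1\mu_1\le H_1+\Lambda a_1\mu_1.$$

Hence $\overline X\le W_1^*\le\overline W_1$. This covers the headways (6) at every stable demand.

For MS with $\rho_0<1$, we have $\overline X\le W_2^*\le\overline W_2$ whenever $\max_ke_k\le\lambda_1\lambda_2\delta/\Lambda$. For fixed $p_1,p_2>0$, this holds at all demands sufficiently close to capacity, since there $e_1,e_2\le0$.

### 4.3 The shorthand recursions

Assume $\delta_1,\delta_2\ge0$. The capacity criteria then also hold for the recursions of [1, Section 2.2], read as follows.

The MS recursion charges $\theta_{-k,k}$ to every class-$k$ arrival that finds its own queue empty. This changes the drift in Section 3.2.3 only at empty states, and by a bounded amount, so sufficiency is unaffected. Necessity persists because every service time is at least $\theta_{kk}+R$.

In the LQF recursion, the longer queue is served, with any division of service at ties. A class-$k$ arrival to the strictly shorter queue adds $\theta_{-k,k}+R$ to $X_k$ and $\delta_{-k}$ to $X_{-k}$. (The latter is the increment used in $B$ and in the proof in [1]; the display there transposes one pair of indices.) Any other arrival adds $\theta_{kk}+R$ to $X_k$.

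Put $L=X_1+\beta X_2$. Its drift is at most $b_{11}+\beta b_{21}$ while class 2 is served, and at most $b_{12}+\beta b_{22}$ while class 1 is served. Both are negative under (5). Since jumps are bounded, $\mathscr A(L^2/2)\le-\eta L+C$ for some $\eta>0$ and $C<\infty$. Dynkin's formula then gives (1).

## 5 Concluding remarks

The capacity guarantees reduce to three loads. MS is stabilizing exactly when $\rho_0<1$, and FIFO exactly when $\rho_0+\delta\lambda_1\lambda_2/\Lambda<1$. Every admissible policy is stabilizing when $\rho_0+\delta\min\{\lambda_1,\lambda_2\}<1$. The same arguments give delay bounds that replace those printed in [1]. We have not determined the exact capacity region of LQF. An extension to more than two classes would need a substitute for the alternation used in (7).
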